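# MINIMAX DESIGN OF SPARSE RECURSIVE DIGITAL FILTERS: THE EXACT NARROW-TRANSITION LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, to leading order, how few nonzero coefficients a single difference equation of unrestricted order can have while meeting a sharp magnitude specification. The bands are alternately passbands and stopbands. Their edges and ripples are fixed, with $\delta_p+\delta_s<1$ and $\delta_s^2\le4\delta_p$. As the transition width $\Delta$ tends to zero, the minimum is $(\nu+o(1))\ln(1/\Delta)$, where $\nu$ is an explicit ratio of elliptic integrals. It depends on neither the number nor the positions of the bands. The limit is attained by FIR filters, realized as a sparse FIR section followed by resonators. For equal ripples $\delta$, exactly linear phase raises the constant by at most $O(\delta)$. As $\delta\to0$, the constant is asymptotically one third of that of the direct-form elliptic lowpass filter. The results are asymptotic and assume exact arithmetic.

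***Index Terms***— Sparse filter design, minimax, recursive FIR filter, elliptic filter, Zolotarev number.

## 1. INTRODUCTION

Classical filter design minimizes the order. When delays are cheap, the relevant cost is instead the number of nonzero coefficients, and a long sparse filter may be preferable to a short dense one. This paper asks how far that exchange can be taken for sharp filters, when both the order and the use of feedback are left free.

Baran, Wei, and Oppenheim [2] search for sparse FIR filters by linear programming. Jiang, Kwan, Zhu, and Liu [1] minimize the $l_0$-norm under a general minimax constraint through a sequence of dual problems. Neither method identifies the true minimum. Sparse FIR sections followed by short recursive sections were introduced by Boudreaux and Parks [3] and Chu and Burrus [4], and the idea is developed in [5]–[7]. Our filters have this structure. Masking networks [8] and FIR cascades [9] save arithmetic by interconnecting several filters, and lie outside the class studied here.

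Two kinds of lower bound are classical. Zolotarev's theorem (see [10], [13]) underlies the optimality of elliptic filters, but it bounds only the order. The Turán–Nazarov inequality [11] bounds the number of terms of an exponential sum. It compares sizes at a single scale, and so does not detect the cost of narrowing a transition band.

We prove that, up to lower-order terms, Zolotarev's bound for one band edge holds with the order replaced by the number of nonzero coefficients. We then construct filters that attain this bound while each coefficient serves all the edges at once. To our knowledge, both results are new.

Section 2 states and proves the results. Section 3 evaluates the constants for the ripples used in [1], and Section 4 concludes.

## 2. PROPOSED DESIGN AND ITS OPTIMALITY

### 2.1. Problem Formulation

Fix edges $0<\theta_1<\dots<\theta_J<\pi$, $J\ge1$, and let $\Theta=\{\pm\theta_1,\dots,\pm\theta_J\}$. Frequencies are taken modulo $2\pi$. The arcs between consecutive points of $\Theta$ are alternately passbands, where $D(\omega)=1$, and stopbands, where $D(\omega)=0$. Put $\sigma_\theta=1$ if a passband lies immediately to the right of $\theta$, and $\sigma_\theta=-1$ otherwise. Thus $\sigma_{-\theta}=-\sigma_\theta$. Let
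$$\Omega_\Delta=\{\omega:\operatorname{dist}(\omega,\Theta)\ge\Delta/2\},\qquad L=\ln(1/\Delta).$$

A filter is a ratio $H=B/A$ of polynomials in $z^{-1}$ of any orders, with coefficient vectors $\mathbf b$ and $\mathbf a\ne\mathbf 0$. Denote by $S(\Delta)$ the optimal value of
$$\min\quad\|\mathbf a\|_0+\|\mathbf b\|_0\tag{1}$$
$$\text{s.t.}\quad\big||H(e^{j\omega})|-1\big|\le\delta_p,\quad\omega\in\Omega_\Delta,\ D(\omega)=1,\tag{1.a}$$
$$|H(e^{j\omega})|\le\delta_s,\quad\omega\in\Omega_\Delta,\ D(\omega)=0.\tag{1.b}$$
Denote by $S_c(\Delta)$ the optimal value when the constraints are replaced by
$$|H(e^{j\omega})-e^{-j\tau\omega}D(\omega)|\le\delta,\quad\omega\in\Omega_\Delta,\tag{2}$$
with a free delay $\tau$. For a fixed $A$, this is the sparse FIR problem of [1] for $B$, with target $Ae^{-j\tau\omega}D$ and tolerance $\delta|A|$.

For $0<\kappa<1$, let $\kappa'=\sqrt{1-\kappa^2}$, let $K(\kappa)$ be the complete elliptic integral of the first kind, and put
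$$\mu(\kappa)=\frac{\pi K(\kappa')}{2K(\kappa)}.$$
This function is smooth and decreasing. It satisfies $\mu(\kappa)\ge\ln(1/\kappa)$, $\mu(\kappa)=\ln(4/\kappa)+O(\kappa^2)$ as $\kappa\to0$, and Gauss's transformation [10, (3.4)]
$$\mu\!\left(\frac{2\sqrt k}{1+k}\right)=\frac{\mu(k)}2.\tag{3}$$

**Theorem 1:** Fix the edges and ripples $\delta_p,\delta_s>0$ with $\delta_p+\delta_s<1$ and $\delta_s^2\le4\delta_p$. Let $\eta=\delta_s/(1-\delta_p)$. Then
$$\lim_{\Delta\to0}\frac{S(\Delta)}{\ln(1/\Delta)}=\nu:=\frac{\mu(\eta^2)}{\pi^2}.\tag{4}$$
More precisely:

(a) $S(\Delta)\ge\nu(L-3\ln L)-O(1)$, even if complex coefficients and unstable denominators are allowed.

(b) For every $\varepsilon>0$, the specification is met with at most $(\nu+\varepsilon)L+O(1)$ nonzero real coefficients. Moreover, $A$ has order $O(1)$ and all its zeros strictly inside the unit circle, and $B/A$ is an FIR filter of order $O(1/\Delta)$.

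The implied constants depend on the edges, the ripples, and $\varepsilon$. For small $\eta$, we have $\nu=(2/\pi^2)\ln(2/\eta)+O(\eta^4)$.

**Theorem 2:** Fix the edges and $0<\delta<1/2$. Then
$$\frac1{\pi^2}\,\mu\!\left(\frac{\delta^2}{(1-\delta)^2}\right)\le\liminf_{\Delta\to0}\frac{S_c(\Delta)}L\le\limsup_{\Delta\to0}\frac{S_c(\Delta)}L\le\frac{2\mu(2\delta)}{\pi^2}.\tag{5}$$
The upper bound is achieved by real FIR filters with exactly linear phase, with the zeros of $A$ on the unit circle. Both bounds equal $(2/\pi^2)\ln(2/\delta)+O(\delta)$ as $\delta\to0$.

### 2.2. Design Strategy

A sharp filter must distinguish the two sides of an edge at every scale between $\Delta$ and the band width. A sum of $n$ exponentials has a rational Laplace transform of degree $n$, however large its frequencies are. In Section 2.3, this transform reduces the lower bound to Zolotarev's problem.

For the design, the denominator is given a zero of high order $N$ at every edge. One numerator coefficient with a large index $m$ then acts, at offset $t$ from an edge, like the first-order section $1/(1-jmt/N)$. If $e^{jm\theta}$ is close to 1 for all $\theta\in\Theta$, it does so at all edges simultaneously. Section 2.4 assembles such coefficients with geometrically spaced indices, and Section 2.5 chooses their weights.

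### 2.3. Lower Bound

Let $p(t)=\sum_kc_ke^{j\lambda_kt}\not\equiv0$ have at most $n$ terms, with distinct real $\lambda_k$. For $y>0$, define
$$I_p^\pm(y)=\int_0^\infty|p(\pm t)|^2e^{-2yt}\,dt.$$

**Lemma 1:** There is a product $\beta(y)=\prod_k\frac{y-v_k}{y+v_k}$ of at most $n-1$ factors, with all $v_k>0$, such that
$$I_p^-(y)\ge\beta(y)^2\,I_p^+(y)\quad\text{for all }y>0.\tag{6}$$

*Proof:* Let $r(\zeta)=\sum_kc_k/(\zeta-j\lambda_k)$. The integral of $p(t)e^{-\zeta t}$ over $t>0$ is $r(\zeta)$ when $\operatorname{Re}\zeta>0$. Its integral over $t<0$ is $-r(\zeta)$ when $\operatorname{Re}\zeta<0$. Plancherel's theorem gives
$$2\pi I_p^\pm(y)=\int_{\mathbb R}|r(\pm y+jx)|^2\,dx.$$
The poles of $r$ are imaginary. Writing its at most $n-1$ finite zeros as $-v_k+jx_k$, we therefore have
$$\frac{|r(-y+jx)|^2}{|r(y+jx)|^2}=\prod_k\frac{(y-v_k)^2+(x-x_k)^2}{(y+v_k)^2+(x-x_k)^2}.$$
A factor with $v_k\le0$ is at least 1. A factor with $v_k>0$ is at least $(y-v_k)^2/(y+v_k)^2$. Multiplying by $|r(y+jx)|^2$ and integrating proves (6). ■

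The next lemma localizes these integrals. Its pointwise estimate is a standard consequence of Müntz–Legendre orthogonalization [12].

**Lemma 2:** Let $w>0$ and $4n/w\le y\le1/(2n^2\Delta)$. Then the interval $[\Delta/2,w]$ contributes at least the fraction $1-1/n$ of each of $I_p^\pm(y)$.

*Proof:* By symmetry it suffices to treat $I_p^+$. The span of the functions $e^{(j\lambda_k-y)t}$ in $L^2(0,\infty)$ has the Takenaka–Malmquist orthonormal basis $\varphi_k$, with Laplace transforms
$$\frac{\sqrt{2y}}{\zeta+y-j\lambda_k}\prod_{l<k}\frac{\zeta-y-j\lambda_l}{\zeta+y-j\lambda_l}.\tag{7}$$
Since $\varphi_k(0)=\sqrt{2y}$, every $g$ in the span satisfies $|g(0)|^2\le2ny\|g\|^2$. Left translation preserves the span and does not increase the norm. The same bound thus holds for $|g(t)|^2$, $t\ge0$, and
$$\int_0^{\Delta/2}|g|^2\le ny\Delta\|g\|^2\le\frac{\|g\|^2}{2n}.$$
On $\operatorname{Re}\zeta=-y/2$, each factor of the product in (7) has modulus at most 3. Plancherel's theorem yields $\int_0^\infty|\varphi_k|^2e^{yt}dt\le2\cdot9^{k-1}$. By the Cauchy–Schwarz inequality,
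$$\int_w^\infty|g|^2\le\tfrac14\,9^ne^{-yw}\|g\|^2\le\tfrac14(9e^{-4})^n\|g\|^2\le\frac{\|g\|^2}{2n}.$$
Now take $g(t)=p(t)e^{-yt}$. ■

We use Zolotarev's theorem in the form [10, (3.5)]. For $0<y_0<y_1$, let $Z_n$ be the infimum of
$$\sup_{[y_0,y_1]}|r|\Big/\inf_{[-y_1,-y_0]}|r|$$
over rational functions $r$ of degree at most $n$. Then
$$\mu(Z_n)\,\mu(y_0/y_1)=\pi^2n.\tag{8}$$

**Proposition 1:** Let $w$ be half the length of the shortest arc between edges. Let $n\ge2$ satisfy $\eta_n:=\eta n/(n-1)<1$ and $8n^3\Delta<w$. If a filter with at most $n$ nonzero complex coefficients satisfies (1.a) and (1.b), then
$$\pi^2n\ge\mu(\eta_n^2)\,\ln\frac{w}{8n^3\Delta}.\tag{9}$$

*Proof:* Fix an edge $\theta$, and regard $A$ and $B$ as exponential sums in $t$ through $z=e^{j(\theta+\sigma_\theta t)}$. For $\Delta/2\le t\le w$,
$$|B(t)|\ge(1-\delta_p)|A(t)|,\qquad|B(-t)|\le\delta_s|A(-t)|.$$
Put $y_0=4n/w$ and $y_1=1/(2n^2\Delta)$. On $[y_0,y_1]$, Lemma 2 gives
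$$(1-\tfrac1n)(1-\delta_p)^2I_A^+\le I_B^+,\qquad(1-\tfrac1n)I_B^-\le\delta_s^2I_A^-.$$
Apply Lemma 1 to $B(t)$ and to $A(-t)$, and let $\beta$ be the product of the two resulting functions. Its degree is at most $n$, and
$$\beta(y)^2\le\frac{I_B^-}{I_B^+}\,\frac{I_A^+}{I_A^-}\le\eta_n^2,\qquad y_0\le y\le y_1.$$
Since $\beta(-y)=1/\beta(y)$, we obtain $Z_n\le\eta_n^2$. Now (8), the monotonicity of $\mu$, and $\mu(y_0/y_1)\ge\ln(y_1/y_0)$ give (9). ■

### 2.4. Synthesis Procedure

Call a function *Hermitian* if $V(-\omega)=\overline{V(\omega)}$. A trigonometric polynomial is Hermitian exactly when its coefficients are real. For $k\ge1$, define
$$e_k(u)=k\int_0^1(1-v)^{k-1}e^{juv}dv=\frac{k!}{(ju)^k}\Big(e^{ju}-\sum_{l<k}\frac{(ju)^l}{l!}\Big).\tag{10}$$
For real $u$ we have $|e_k(u)|\le1$. For $N\ge2$, differentiation gives $ue_N'(u)=N(e_{N-1}(u)-e_N(u))$. Hence, for fixed $i$ and $N$,
$$e_N((m+i)t)=e_N(mt)+O(1/|m|)\quad\text{uniformly in }t\in\mathbb R.\tag{11}$$

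Moreover, $e_N(Nt)$ is the characteristic function of the density $(1-v/N)^{N-1}$ on $[0,N]$. This density decreases from 1, has mean less than 1, and converges to $e^{-v}$ in $L^1(0,\infty)$. Consequently,
$$|e_N(Nt)-1|\le|t|,\qquad|e_N(Nt)|\le\frac2{|t|},\qquad e_N(Nt)\to\frac1{1-jt}\ \text{ uniformly as }N\to\infty.\tag{12}$$

The following lemma supplies the denominator, together with FIR filters that each cost one additional numerator coefficient.

**Lemma 3:** Let $N\ge5$, $N\equiv1\pmod4$, and $d=J(N+1)$. There are a real even trigonometric polynomial $Q$ of degree $d$ with only real zeros, a number $t_0>0$, and Hermitian trigonometric polynomials $E_m$, $m\in\mathbb Z\setminus\{0\}$, with the following properties.

(i) $QE_m-N!\,m^{-N}e^{jm\omega}$ has degree at most $d$.

(ii) The $t_0$-neighborhoods of the edges are disjoint. Outside them, $E_m=O(1/|m|)$. For $\theta\in\Theta$ and $|t|\le t_0$,
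$$E_m(\theta+t)=j\sigma_\theta e^{jm\theta}e_N(mt)+O(1/|m|).\tag{13}$$
The implied constants are independent of $m$ and of the frequency.

*Proof:* Let $q(x)=\prod_i(x-\cos\theta_i)$. Choose a real polynomial $\ell_0$ of degree less than $J$ with
$$\ell_0(\cos\theta_i)=\sigma_{\theta_i}\big(-q'(\cos\theta_i)\sin\theta_i\big)^{-N}.$$
For a large constant $C$, the polynomial $\ell=\ell_0+Cq$ has $J$ simple zeros in $(-1,1)$, none of which is a zero of $q$. Set
$$Q(\omega)=q(\cos\omega)^N\ell(\cos\omega).$$
Since $Q$ is even and $N$ is odd, $Q(\theta+t)=\sigma_\theta t^N(1+O(t))$ at every $\theta\in\Theta$. The other $2J$ zeros of $Q$ are real and simple. Choose $t_0$ so that the closed $t_0$-neighborhoods of all the zeros are disjoint.

Put $g_1(t)=\frac12\cot(t/2)$ and $g_{k+1}=-g_k'/k$. Then $g_k$ has principal part $t^{-k}$ at 0 and parity $(-1)^k$. It is a rational function of $e^{jt}$ whose only pole is at $e^{jt}=1$. Let $\Pi_m$ be the linear combination of the functions $g_k(\omega-\xi)$, over the zeros $\xi$ of $Q$, that has the same principal parts as $e^{jm\omega}/Q$. It is Hermitian, and its coefficients are $O(|m|^{N-1})$. Define
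$$E_m=\frac{N!}{m^N}\Big(\frac{e^{jm\omega}}Q-\Pi_m\Big).$$
As rational functions of $z=e^{j\omega}$, both $E_m$ and $Q\Pi_m$ have no poles in $\mathbb C\setminus\{0\}$, so they are trigonometric polynomials. Since $\Pi_m$ is finite at $z=0$ and $z=\infty$, the degree of $Q\Pi_m$ is at most $d$. This proves (i).

Away from the zeros of $Q$, we have $e^{jm\omega}/Q-\Pi_m=O(|m|^{N-1})$. At a zero $\xi$, let $\sum_k\gamma_kt^{-k}$ be the principal part of $1/Q(\xi+t)$. By (10), for $\omega=\xi+t$ with $|t|\le t_0$,
$$\frac{e^{jm\omega}}Q-\Pi_m=e^{jm\xi}\sum_k\gamma_k\frac{(jm)^k}{k!}e_k(mt)+O(|m|^{N-1}).$$
Terms with $k<N$ are absorbed in the error. The term $k=N$ occurs only at the edges, where $\gamma_N=\sigma_\xi$. As $j^N=j$, (ii) follows. ■

Given $c\in\mathbb R$, $\rho>0$, and $R>1$, define for $t\ne0$
$$\psi(t)=\frac c{1-jt}-\frac c{1+j\rho t},\qquad F(t)=\sum_{n\in\mathbb Z}\psi(R^nt).\tag{14}$$
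The series converges locally uniformly, because $\psi(t)=O(\langle t\rangle)$, where $\langle t\rangle=\min(|t|,1/|t|)$.

**Proposition 2:** Let $H_0$ be Hermitian and continuous outside $\Theta$. Suppose that, for each $\theta\in\Theta$, the difference $H_0(\theta+t)-j\sigma_\theta F(t)$ is constant for small $t\ne0$. Then for every $\varepsilon>0$ there is a polynomial $Q$ as in Lemma 3, independent of $\Delta$, with the following property. For all small $\Delta$, some Hermitian trigonometric polynomial $P$ of degree $O(1/\Delta)$ satisfies $|P-H_0|\le\varepsilon$ on $\Omega_\Delta$, and $QP$ has at most
$$\Big(\frac2{\ln R}+\varepsilon\Big)L+O(1)\tag{15}$$
nonzero coefficients. If $\rho=1$, the bound (15) also holds for $Q\operatorname{Re}P$.

*Proof:* We group the terms of (14) into blocks, realize each block, and then sum the blocks.

*Step 1: Blocks.* Choose an integer $M$ with $4J/(M\ln R)\le\varepsilon$. Put $\Gamma=R^M$ and
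$$f(t)=\sum_{n=0}^{M-1}\psi(R^nt)=\sum_{l=1}^{2M}\frac{\alpha_l}{1-j\lambda_lt}.$$
Here the $\alpha_l$ are real with sum zero, the $\lambda_l$ are real and nonzero, and $F(t)=\sum_kf(\Gamma^kt)$. Choose $\varepsilon_1>0$ such that
$$\varepsilon_1\sup_{t\ne0}\sum_{k\in\mathbb Z}\langle\Gamma^kt\rangle^{1/2}\le\varepsilon/4.\tag{16}$$
Consider the functions
$$\tilde f(t)=\sum_l\tilde\alpha_le_N(N\tilde\lambda_lt),\qquad\sum_l\tilde\alpha_l=0,\quad|\tilde\alpha_l-\alpha_l|\le\varepsilon_2,\quad|\tilde\lambda_l-\lambda_l|\le\varepsilon_2,\tag{17}$$
with complex $\tilde\alpha_l$ and real $\tilde\lambda_l$. For large $N$ and small $\varepsilon_2$, all of them satisfy
$$|\tilde f(t)-f(t)|\le\varepsilon_1\langle t\rangle^{1/2}.\tag{18}$$
Indeed, (12) and the zero sums give $|f|,|\tilde f|\le C_0\langle t\rangle$, with $C_0$ independent of $N$ and of small $\varepsilon_2$. This proves (18) where $\langle t\rangle\le(\varepsilon_1/2C_0)^2$. The remaining $t$ lie in a compact subset of $\mathbb R\setminus\{0\}$, on which $\tilde f\to f$ uniformly as $N\to\infty$ and $\varepsilon_2\to0$. Fix such $\varepsilon_2$ and $N\equiv1\pmod4$, and apply Lemma 3.

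*Step 2: Realizing a block.* The set of integers $m$ satisfying
$$|e^{jm\theta}-1|\sum_l|\alpha_l|\le\varepsilon_2\quad\text{for all }\theta\in\Theta$$
is a Bohr set. It is therefore symmetric and has bounded gaps. Choose $m_{k,l}$ in this set within a bounded distance of $N\Gamma^k\lambda_l$, assigning opposite integers to opposite values of $\lambda_l$.

The small phase errors must not accumulate over the blocks. To cancel them, solve
$$\sum_{i=0}^{2J-1}r_{k,i}\,e^{j(m_{k,1}+i)\theta}=-\sum_l\alpha_le^{jm_{k,l}\theta},\qquad\theta\in\Theta.\tag{19}$$
After division by $e^{jm_{k,1}\theta}$, this system has a fixed invertible Vandermonde matrix. Its solution is thus bounded in $k$, and it is real by conjugate symmetry. For large $k$, put
$$U_k=\sum_l\alpha_lE_{m_{k,l}}+\sum_ir_{k,i}E_{m_{k,1}+i}.$$
By (11), (13), and (19),
$$U_k(\theta+t)=j\sigma_\theta\tilde f_{k,\theta}(\Gamma^kt)+O(\Gamma^{-k}),\qquad|t|\le t_0,\tag{20}$$
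and $U_k=O(\Gamma^{-k})$ elsewhere. The function $\tilde f_{k,\theta}$ has the parameters
$$\tilde\lambda_l=\frac{m_{k,l}}{N\Gamma^k},\qquad\tilde\alpha_l=\alpha_le^{jm_{k,l}\theta}\ \ (l\ge2),\qquad\tilde\alpha_1=-\sum_{l\ge2}\tilde\alpha_l,$$
so it is of the form (17) for all large $k$.

*Step 3: Summation.* Let $\chi$ be an even continuous function with values in $[0,1]$, equal to 1 for $|t|\le t_0/2$ and to 0 for $|t|\ge t_0$. Define the Hermitian function $T_k$ by
$$T_k(\theta+t)=j\sigma_\theta\chi(t)f(\Gamma^kt),\qquad\theta\in\Theta,\ |t|\le t_0,$$
and by $T_k=0$ elsewhere. We have $(1-\chi(t))f(\Gamma^kt)=O(\Gamma^{-k})$. Hence (16), (18), and (20) give, for a sufficiently large fixed $k_0$,
$$\sum_{k\ge k_0}|U_k-T_k|\le\varepsilon/4+O(\Gamma^{-k_0})\le\varepsilon/2.$$

The function $V=H_0-\sum_{k\ge k_0}T_k$ is Hermitian and continuous outside $\Theta$. Near an edge $\theta$ it equals a constant plus $j\sigma_\theta\sum_{k<k_0}f(\Gamma^kt)$, and this sum is $O(|t|)$. So $V$ extends continuously to the circle. By Fejér's theorem, some Hermitian trigonometric polynomial $G$ satisfies $|G-V|\le\varepsilon/4$. No choice so far depends on $\Delta$.

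On $\Omega_\Delta$ we have $\sum_{k>k_1}|T_k|=O(\Gamma^{-k_1}/\Delta)$. This is at most $\varepsilon/4$ for some $k_1=L/\ln\Gamma+O(1)$. Therefore
$$P=G+\sum_{k=k_0}^{k_1}U_k$$
satisfies $|P-H_0|\le\varepsilon$ on $\Omega_\Delta$.

By Lemma 3(i), each frequency of $QP$ either has modulus at most $d+\deg G$, or is one of the $m_{k,l}$ or $m_{k,1}+i$. The degree is thus $O(\Gamma^{k_1})=O(1/\Delta)$, and each block adds at most $2M+2J$ coefficients. If $\rho=1$, the $m_{k,l}$ form a symmetric set, so each block adds at most $2M+4J$ coefficients to $Q\operatorname{Re}P=\operatorname{Re}(QP)$. In both cases, the choice of $M$ gives (15). ■

### 2.5. Proofs of the Theorems

For a modulus $\kappa$, put $K'=K(\kappa')$, $h=\pi^2/(2\mu(\kappa))$, and $u=2K'x/\pi$. We use two classical expansions of the Jacobi functions of modulus $\kappa$:
$$\sum_{n\in\mathbb Z}\operatorname{sech}(x+nh)=\frac{2K'}\pi\operatorname{dn}u,\tag{21}$$
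$$\sum_{n\in\mathbb Z}\big[\tanh(x+(2n+1)h)-\tanh(x+2nh)\big]=1-\frac{2K'}\pi\,\kappa\operatorname{sn}u.\tag{22}$$
To verify them, note that the two sides of each identity have periods $2h$ and $2\pi j$, and the same simple poles and residues (see [13] for the properties of sn and dn). They therefore differ by a constant. In (21), both sides change sign under $x\mapsto x+j\pi$. In (22), both have mean 1 on $[0,2h]$. Hence both constants vanish.

For real $u$, we have $\kappa'\le\operatorname{dn}u\le1$ and $\operatorname{dn}^2u+\kappa^2\operatorname{sn}^2u=1$. With $x=\ln|t|$, the function $\psi$ in (14) becomes
$$\psi(t)=\frac c2\Big[\tanh(x+\ln\rho)-\tanh x+j\operatorname{sgn}(t)\big(\operatorname{sech}x+\operatorname{sech}(x+\ln\rho)\big)\Big].\tag{23}$$

*Proof of Theorem 1:* For (a), take $n=\lfloor\nu(L-3\ln L)-C\rfloor$. Since $\mu(\eta_n^2)=\pi^2\nu+O(1/L)$, the right side of (9) is at least $\pi^2\nu(L-3\ln L)-C'$ for large $L$, with $C'$ independent of $C$. If $\pi^2C>C'$, then (9) fails, and so $S(\Delta)>n$.

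For (b), fix $0<\eta_1<\eta$. The hypothesis $\delta_s^2\le4\delta_p$ says that $(1-\delta_p)^2(1+\eta^2)\le(1+\delta_p)^2$. We can thus choose $\gamma>1-\delta_p$ with
$$\gamma\eta_1<\delta_s,\qquad g:=\gamma\sqrt{1+\eta_1^2}<1+\delta_p.\tag{24}$$
Take
$$\kappa=\frac{2\eta_1}{1+\eta_1^2},\qquad\rho=e^h,\qquad R=e^{2h},\qquad c=-\frac{g\pi}{2K'}.$$
For small $t\ne0$, define
$$H_0(\theta+t)=\frac g2\big[1+\sigma_\theta\operatorname{sgn}(t)\operatorname{dn}u+j\sigma_\theta\kappa\operatorname{sn}u\big].\tag{25}$$
This definition is Hermitian. By (21)–(23), it differs from $j\sigma_\theta F(t)$ by a constant. Furthermore,
$$|H_0|^2=\frac{g^2}2(1\pm\operatorname{dn}u),$$
with the plus sign on the passband side. Since $\kappa'=(1-\eta_1^2)/(1+\eta_1^2)$, the values of $H_0$ lie in the annulus $\gamma\le|\zeta|\le g$ on the passband side, and in the disk $|\zeta|\le\gamma\eta_1$ on the stopband side.

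Both sets are path connected. Extend $H_0$ continuously through each band in $[0,\pi]$, within the corresponding set and with real values at 0 and $\pi$. Then extend it by Hermitian symmetry.

Apply Proposition 2 with a small tolerance. By (24), the resulting $P$ satisfies (1.a) and (1.b) with a positive margin. By (3),
$$\frac2{\ln R}=\frac{2\mu(\kappa)}{\pi^2}=\frac{\mu(\eta_1^2)}{\pi^2},$$
which tends to $\nu$ as $\eta_1\uparrow\eta$. With $\tau=\deg P$, set
$$A=e^{-jd\omega}Q,\qquad B=e^{-j(d+\tau)\omega}QP.\tag{26}$$
These are real polynomials in $z^{-1}$, and $B/A$ is a causal FIR filter of order $O(1/\Delta)$.

Finally, replace $z$ by $z/r$, with $r<1$ close to 1. This preserves the sparsity patterns and the FIR property, and moves the zeros of $A$ to radius $r$. The constraints still hold because of the margin. This proves (b), and (4) follows. ■

*Proof of Theorem 2:* Constraint (2) implies (1.a) and (1.b) with $\delta_p=\delta_s=\delta$. The lower bound therefore follows from Theorem 1.

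For the upper bound, fix $0<\delta_1<\delta$ and take
$$\kappa'=\frac{1-2\delta_1}{1+2\delta_1},\qquad\rho=1,\qquad R=e^h,\qquad c=-\frac\pi{2K'(1+\kappa')}.$$
For small $t\ne0$, put
$$H_0(\theta+t)=\frac12+j\sigma_\theta F(t)=\frac12+\frac{\sigma_\theta\operatorname{sgn}(t)\operatorname{dn}u}{1+\kappa'},$$
where the second equality uses (21) and (23). Then $|H_0-D|\le(1-\kappa')/(2+2\kappa')=\delta_1$. Extend $H_0$ to a real even function that is continuous outside $\Theta$ and obeys the same bound.

Apply Proposition 2 with $\varepsilon<\delta-\delta_1$. The polynomial $\operatorname{Re}P$ is real and even, and lies within $\delta$ of $D$ on $\Omega_\Delta$. Using it in place of $P$ in (26) gives a linear-phase FIR filter satisfying (2). By (3),
$$\frac2{\ln R}=\frac{4\mu(\kappa)}{\pi^2}=\frac{2\mu(2\delta_1)}{\pi^2}.$$
Letting $\varepsilon\to0$ and $\delta_1\uparrow\delta$ proves (5). The last assertion follows from the expansion of $\mu$ at 0. ■

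Sparsity is essential to the independence of $J$, as the classical capacity argument [15] shows. If $H$ has order $n$, then $\ln|H|$, truncated to $[\ln\delta_s,\ln(1-\delta_p)]$, has Dirichlet integral $2\pi n\ln(1/\eta)$ over the plane. On each small circle of radius $r>\Delta$ about an edge, it passes between its two extremes and back. That circle contributes at least $2\ln^2(1/\eta)/(\pi r)$. Integrating in $r$ at all $2J$ edges gives
$$n\ge\frac{2J}{\pi^2}\ln(1/\eta)\,(L-O(1)).$$
The limiting ratio of the minimum order to $S(\Delta)$ thus grows at least linearly with the number of bands.

## 3. NUMERICAL EXAMPLES

The tables below evaluate limiting constants, in coefficients per unit of $L$. They are not designs at a finite transition width.

The benchmark is the elliptic lowpass filter. By its degree equation [14], its order is $n_e=(2/\pi^2)\mu(\kappa_e)L+O(1)$, where
$$\kappa_e=\frac{2\delta_s\sqrt{\delta_p}}{(1-\delta_p)\sqrt{(1+\delta_p)^2-\delta_s^2}}.$$
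Its direct form has $2n_e+2$ coefficients, which gives the constant $4\mu(\kappa_e)/\pi^2$.

Table I uses the magnitude limits of the first example in [1], with the passband within $\pm0.5$ dB. A rescaling of the gain puts them in the form (1).

**Table I.** LIMITING CONSTANTS FOR MAGNITUDE SPECIFICATIONS

| Stopband level (dB) | Optimum $\nu$ | Elliptic | Ratio |
|---|---|---|---|
| −20 | 0.595 | 1.790 | 3.01 |
| −30 | 0.829 | 2.259 | 2.73 |
| −40 | 1.062 | 2.725 | 2.57 |

Table II uses the largest and smallest tolerances of the second example in [1]. Here the elliptic filter is required to meet only the magnitude constraints.

**Table II.** BOUNDS OF THEOREM 2

| $\delta$ | Lower bound | Linear-phase FIR | Elliptic |
|---|---|---|---|
| 0.05573 | 0.714 | 0.725 | 2.034 |
| 0.02498 | 0.883 | 0.888 | 2.524 |

For $\delta_p=\delta_s=\delta\to0$, we have $\kappa_e\sim2\delta^{3/2}$. The elliptic constant is then asymptotic to $(6/\pi^2)\ln(1/\delta)$, which is three times the optimum.

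## 4. CONCLUSIONS

For fixed edges and fixed ripples with $\delta_p+\delta_s<1$ and $\delta_s^2\le4\delta_p$, the sparsest difference equation meeting a magnitude specification has $(\nu+o(1))\ln(1/\Delta)$ nonzero coefficients, with $\nu$ given by (4). To leading order, additional bands cost nothing and an infinite impulse response gains nothing. Under the complex criterion (2), the constant is determined to within $O(\delta)$.

The additive constants of the construction have not been optimized and may be very large, so no saving is claimed at moderate transition widths. The pole–zero cancellations assume exact arithmetic, and word length is not counted. The lower bound concerns one difference equation, and its extension to cascades and general networks is not addressed.
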